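\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\HS}{{\rm HS}}

\begin{document}

\begin{center}
{\Large\bf From chiral Perturbation Theory\\[3mm]
to the Partially Quenched Pion Propagator}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study lattice QCD with $N_f\ge2$ staggered fields at fixed coupling, in a
box of side $L\to\infty$, with quark masses of the order of the Thouless
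energy, $m\sim1/L^2$. We assume that ordinary Chiral Perturbation Theory (ChPT)
holds at leading order for the unquenched theory with real masses, with an
error $O(\log L)$ in $\log Z$ and power law errors in the pion correlation
functions. Nothing is assumed about valence quarks. We prove that all
correlation functions of the pseudoscalar densities then converge to those of
the free fields of partially quenched ChPT. This holds for any number of
valence and ghost quarks, with complex masses of positive real part. In
particular, the sea and valence sectors have the same pion decay constant $F$,
and the double pole has the form found by Bernard and Golterman. Under the same
assumptions the overlaps of the low-lying Dirac eigenfunctions are Lorentzian,
and quarks diffuse in the fifth time with diffusion constant $F^2/\Sigma$,
where $\Sigma$ is the condensate. The main tool is an unconditional bound on
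the partition function for complex quark masses. Pion interactions and loop
corrections are not treated.
\end{abstract}

\noindent
{\it Keywords:} QCD Dirac operator; Partially quenched chiral perturbation
theory; Thouless energy; Transfer matrix; Quantum diffusion

\section{Introduction}

The chiral condensate $\Sigma$ measures the density of small eigenvalues of the
QCD Dirac operator \cite{BC}. To learn more about these eigenvalues and their
eigenfunctions one needs the quark propagator at a mass that differs from the
one in the fermion determinant and may be complex. Such a valence quark is
introduced together with a bosonic ghost that cancels its determinant
\cite{Morel}. The resulting theory is generally taken to be described at low
energies by partially quenched Chiral Perturbation Theory (pqChPT) \cite{BG94}.
On this basis Osborn, Toublan and Verbaarschot \cite{OTV} computed the Dirac
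spectral density and identified the Thouless energy
\begin{equation}
E_c\sim\frac{F^2}{\Sigma L^2}
\end{equation}
as the scale at which chiral Random Matrix Theory ceases to apply. Many
analyses of lattice data rely on pqChPT as well (see for example \cite{GiL}).

The partially quenched theory is not unitary, so the usual justification of a
chiral Lagrangian is not available. Two possible failures are pointed out at
the end of \cite{OTV}. The argument of Vafa and Witten \cite{VW} does not cover
imaginary masses, so the symmetry between sea and valence quarks might be
broken. The two sectors might also have different pion decay constants. Both
possibilities arise even if ordinary ChPT is taken for granted.

This problem has been addressed several times. Sharpe and Shoresh \cite{SS}
derived the double pole of the neutral correlators from the graded symmetry,
assuming that the nonsinglet valence correlators have single poles. Bernard and
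Golterman \cite{BG13} constructed a bounded, non-Hermitian transfer matrix for
staggered quarks and ghosts, and argued for clustering and for pqChPT. They
assume, among other things, that this transfer matrix has a complete set of
eigenstates and that the pion masses are real. The replica approach \cite{DS}
requires a continuation in the number of flavors. The diffusion of quarks in a
fifth time was proposed in \cite{JNPZ,OV}, by carrying the pion pole over to
masses that are absent from the determinant. Each of these arguments makes some
assumption about the unphysical sector.

In this paper we remove such assumptions for the quadratic part of the chiral
Lagrangian. We work with $N_f\ge2$ staggered fields at fixed lattice spacing,
and let $L\to\infty$ with $mL^2$ fixed. Our input consists of two standard
predictions of ordinary ChPT for the unquenched theory with positive masses,
called (A) and (B) below. We do not prove them; they include spontaneous chiral
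symmetry breaking. From them we derive the complete free field theory of
partially quenched pions (Theorem 1) and the diffusion of quarks on the scale
$E_c$ (Theorem 2). In this domain, and at leading order, both failures are
therefore excluded by ordinary ChPT.

The idea is as follows. A valence pion with quark masses $m_1,m_2$ is a
physical pion in another ensemble, the one with sea quark masses $m_1,m_2$. A
priori the probability of an event could differ by a factor $e^{cL^2}$ between
the two ensembles, and then one would say nothing about the other. We use the
Hilbert space of the {\it unquenched} theory to bound the partition function at
complex masses. Since the fermion determinant has no zeros in the right half
plane, this upper bound controls the determinant from both sides. For nearby
masses the factor $e^{cL^2}$ is thereby replaced by a small power of $L$. This
is enough to transfer self-averaging quantities between ensembles, and
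analyticity in the valence masses does the rest.

The lattice theory is defined in section 2, and the assumptions and results are
stated in section 3. The bound for complex masses is proved in section 4. In
section 5 we compare ensembles with different sea quark masses. Theorem 1 is
proved in section 6 and Theorem 2 in section 7. Section 8 contains our
conclusions, and the transfer matrix is constructed in Appendix A.

\section{Partially Quenched Lattice QCD}

The lattice is $(\mathbb Z/L\mathbb Z)^4$ with $L$ even. The links take values
in $SU(N_c)$, and $S_W$ is the Wilson action at a fixed coupling $\beta\ge0$.
The staggered Dirac operator is
\begin{equation}
(D\psi)(x)=\sum_{\nu=1}^4(-1)^{x_1+\dots+x_{\nu-1}}
\left[U_\nu(x)\psi(x+\hat\nu)-U_\nu(x-\hat\nu)^\dagger\psi(x-\hat\nu)\right],
\end{equation}
with antiperiodic boundary conditions in all directions. It is anti-Hermitian
and anticommutes with $\gamma(x)=(-1)^{x_1+\dots+x_4}$, which plays the role of
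$\gamma_5$.

Except in section 4 and Appendix A, masses are measured in units of $1/L^2$. We
put
\begin{equation}
\cD=L^2D,\qquad S(z)=(\cD+z)^{-1},\qquad
z\in\mathbb H=\{z:\re z>0\}.
\end{equation}
Then $\|S(z)\|\le1/\re z$. For real $z$ the matrix $S(z)\gamma$ is Hermitian
and $\det(\cD+z)>0$. A function $f$ on the unit torus acts by multiplication
with $f(x/L)$. We only use trigonometric polynomials $f=\sum_p\hat f(p)e_p$,
where $e_p(y)=e^{ip\cdot y}$ and $p\in2\pi\mathbb Z^4$.

We fix $N_f\ge2$ and a sea quark mass $\mu_s>0$, and we also allow the first
two sea quark masses to take other positive values $\mu=(\mu_1,\mu_2)$. The
partition function is
\begin{equation}
Z(\mu_1,\mu_2)=\int dU\,e^{-S_W}\det(\cD+\mu_1)\det(\cD+\mu_2)
\det(\cD+\mu_s)^{N_f-2},
\end{equation}
and the corresponding average over gauge fields is $\langle\cdots\rangle_\mu$.
For $\mu_1=\mu_2=\mu_s$ we drop the subscript, and we write
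$\|X\|_n=\langle|X|^n\rangle^{1/n}$.

In the partially quenched theory the flavor index $i$ runs over the sea quarks
and over any finite number of pairs of a valence quark and a ghost. The masses
are $z_i\in\mathbb H$, equal within each pair. We set $\epsilon_i=1$ for quarks
and $\epsilon_i=-1$ for ghosts, and ${\bf S}=\diag(S(z_i))$. The correlation
functions of the pseudoscalar densities are generated by
\begin{equation}
\cW_L[j]=\left\langle\Sdet\left(1+\frac{i\kappa}{L}\,{\bf S}\gamma j\right)
\right\rangle,\qquad\kappa=\frac{F}{\sqrt2\,\Sigma}.
\label{WL}
\end{equation}
Here $j=(j_{ik})$ is a supermatrix of trigonometric polynomials whose Fourier
coefficients are formal variables. The positive constants $F$ and $\Sigma$ are
specified in the next section. The same formula without valence quarks, and
with the average $\langle\cdots\rangle_\mu$, defines $\cW_L$ for the unquenched
theory with masses $\mu$.

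The first terms of the loop expansion of (\ref{WL}) involve
\begin{equation}
T(z;f)=\frac\kappa L\tr[S(z)\gamma f],\qquad
P(z,z';f,f')=\frac{\kappa^2}{L^2}\tr[S(z)\gamma fS(z')\gamma f'].
\end{equation}
Indeed,
\begin{equation}
\log\Sdet\left(1+\frac{i\kappa}{L}{\bf S}\gamma j\right)
=i\sum_k\epsilon_kT(z_k;j_{kk})
+\frac12\sum_{i,k}\epsilon_iP(z_i,z_k;j_{ik},j_{ki})+\cdots.
\label{loops}
\end{equation}

We compare this with the quadratic part of the chiral Lagrangian. Let
\begin{equation}
G(p;z,z')=\frac1{p^2+(z+z')\Sigma/F^2},\qquad G_{ik}(p)=G(p;z_i,z_k),
\end{equation}
and let $w(p)=w(-p)\ge0$ be the additional inverse propagator of the flavor
singlet. In the notation of \cite{BG94,OTV} it is $(m_0^2+\alpha p^2)/3$. For
staggered fermions $m_0=0$, because the symmetry generated by $\gamma$ has no
anomaly. The form of $w$ plays no role below. The free generating function is
\begin{equation}
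\cW_{\rm free}[j]=\exp\frac12\sum_p\Big[\sum_{i,k}\epsilon_iG_{ik}(p)\,
\hat j_{ik}(p)\hat j_{ki}(-p)-b(p)\,u(p)u(-p)\Big],
\label{Wfree}
\end{equation}
where
\begin{equation}
u(p)=\sum_k\epsilon_kG_{kk}(p)\hat j_{kk}(p),\qquad
b(p)=\frac{w(p)}{1+w(p)\sum_{k\in{\rm sea}}G_{kk}(p)}.
\label{ub}
\end{equation}
Without valence quarks this describes the free pions of ordinary ChPT. With
valence quarks it describes those of pqChPT. The propagator of the diagonal
mesons is then
\begin{equation}
\epsilon_i\delta_{ik}G_{ii}(p)-b(p)\,G_{ii}(p)G_{kk}(p),
\label{BGprop}
\end{equation}
which is the propagator of Bernard and Golterman. Its second term contains the
double pole.

\section{Assumptions and Results}

For two power series we write $\cW\simeq\cW'$ if there is a $c>0$ such that
each coefficient of $\cW-\cW'$ is $O(L^{-c})$. We assume that there are
constants $\Sigma,F>0$ and a function $w$ with the following properties.

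\begin{itemize}
\item[(A)] For $\mu_1$ in any compact subset of $(0,\infty)$,
\[
\log Z(\mu_1,\mu_1)-\log Z(\mu_s,\mu_s)\le2\Sigma L^2(\mu_1-\mu_s)+C\log L,
\]
where $C$ may depend on the subset.
\item[(B)] In the unquenched theory $\cW_L\simeq\cW_{\rm free}$, uniformly for
real $\mu_1,\mu_2$ in some neighborhood of $\mu_s$.
\end{itemize}

Both statements concern a unitary theory, and both are predictions of the
finite volume expansion of Gasser and Leutwyler \cite{GL}. In that expansion
the error in (A) is the chiral logarithm $L^4m^2\log L$, and the corrections in
(B) are suppressed by powers of $1/L$.

\begin{theorem}
Assume (A) and (B), and let $K\subset\mathbb H$ be compact. In the partially
quenched theory with sea quark mass $\mu_s$,
\begin{equation}
\cW_L\simeq\cW_{\rm free}
\label{main}
\end{equation}
for any number of valence quarks and ghosts, uniformly for valence masses in
$K$. Moreover there is a $c>0$ such that, for all $f,f',p$ and uniformly for
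$z,z'\in K$,
\begin{align}
\Big\|P(z,z';f,f')-\sum_pG(p;z,z')\hat f(p)\hat f'(-p)\Big\|_2&=O(L^{-c}),
\label{conn}\\
\big\|T(z;e_p)-G(p;z,z)\,q(p)\big\|_2&=O(L^{-c}),
\label{disc}
\end{align}
where $q(p)=T(\mu_s;e_p)/G(p;\mu_s,\mu_s)$.
\end{theorem}

Equation (\ref{conn}) says that the valence pion propagator takes its pqChPT
value on almost all individual gauge fields. Equation (\ref{disc}) explains the
double pole: the pseudoscalar loops of all valence quarks are responses to one
random field $q$, which belongs to the sea sector.

For the second theorem write $\cD=iH$, and let $\lambda_k$ and $\psi_k$ be the
eigenvalues and orthonormal eigenvectors of $H$. In our units the Thouless
energy of the momentum mode $p$ is
\begin{equation}
E_p=\frac{F^2}{\Sigma}\,p^2 .
\end{equation}

\begin{theorem}
Assume (A) and (B), and let $p\ne0$. The following limits $L\to\infty$ hold in
probability in the ensemble with sea quark mass $\mu_s$.
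\begin{itemize}
\item[(i)] For continuous functions $\phi,\phi'$ of compact support,
\[
\frac1{L^2}\sum_{k,l}\phi(\lambda_k)\phi'(\lambda_l)|(\psi_k,e_p\psi_l)|^2
\;\to\;\frac{\Sigma}{\pi^2}\iint
\frac{E_p\,\phi(\lambda)\phi'(\lambda')}{(\lambda-\lambda')^2+E_p^2}
\,d\lambda\,d\lambda' .
\]
\item[(ii)] For every $E>0$, the mean of $|(\psi_k,e_p\psi_k)|^2$ over the
modes with $|\lambda_k|\le E$ tends to zero.
\item[(iii)] Let $t>0$, and let $\phi\ne0$ be real, continuous and of compact
support. Choose a pair of sites $(x,y)$ with probability proportional to
$|[e^{itH}\phi(H/E)]_{xy}|^2$, summed over colors. Then the mean of
$e^{ip\cdot(y-x)/L}$ tends to $e^{-tE_p}$ when first $L\to\infty$ and then
$E\to\infty$.
\end{itemize}
\end{theorem}

By (ii), most eigenfunctions on the scale of the Thouless energy are spread
uniformly over the box. By (iii), the displacement $(y-x)/L$ of a quark of low
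virtuality has the law of a Brownian motion with generator
$(F^2/\Sigma)\Delta$ at time $t$.

\section{The Partition Function for Complex Quark Masses}

This section does not use (A) or (B), and masses are in lattice units. Let
$s_+(x)$ and $s_-(x)$ be complex $N_f\times N_f$ matrices, both defined at all
sites. Let $s$ act as $s_+(x)$ on even sites and as $s_-(x)$ on odd sites, and
put
\begin{equation}
Z[s_+,s_-]=\int dU\,e^{-S_W}\det(D+s).
\end{equation}
Physical scalar and pseudoscalar sources correspond to $s_-=s_+^\dagger$. For a
constant matrix $h$ we write $Z_0(h)=Z[h,h^\dagger]$. By a chiral rotation,
this is the partition function whose quark masses are the singular values of
$h$.

\begin{proposition}
Suppose that $\|s_\pm(x)\|\le A_0\le1$, and that
$\|s_\pm(x)-s_\pm(y)\|\le A_1$ for neighboring sites. Let
$h=(s_++s_-^\dagger)/2$. Then
\begin{equation}
|Z[s_+,s_-]|\le e^{CL^4(A_0^2+A_1)}\prod_xZ_0(h(x))^{1/L^4},
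\label{U}
\end{equation}
where $C$ depends only on $N_c$ and $N_f$.
\end{proposition}

For physical sources this is the chessboard estimate of \cite{FILS}. For a
complex mass $m$ the usual chessboard estimate gives a bound in terms of $|m|$,
whereas (\ref{U}) gives one in terms of $\re m$. We need the latter. It takes
the place of the Vafa--Witten theorem for imaginary masses.

\begin{proof}
Write $x=(t,{\bf x})$. Let $D_\perp$ be the three-dimensional staggered
operator on a time slice, let $s_t$ be the restriction of $s$ to the slice $t$,
and define
\[
N_-(B)=\begin{pmatrix}1&0\\B&1\end{pmatrix},\qquad
N_+(B)=\begin{pmatrix}1&B\\0&1\end{pmatrix}.
\]
These matrices satisfy $N_\pm(B)N_\pm(B')=N_\pm(B+B')$ and
$N_-(B)^\dagger=N_+(B^\dagger)$. Their size is $n=2N_cN_fL^3$. Let $\Gamma(M)$
be the action of a matrix $M$ on the exterior algebra of $\mathbb C^n$. The map
$\Gamma$ respects products and adjoints, and
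$\|\Gamma(M)\|\le\max(1,\|M\|)^n$. In Appendix A we derive the representation
\begin{equation}
Z[s_+,s_-]=\Tr\big[\Pi\,\cK\,\Gamma(n_{L-1})\cdots\cK\,\Gamma(n_0)\big],\qquad
n_t=\begin{cases}N_-(D_\perp+s_t),&t\text{ even},\\
N_+(D_\perp^\dagger+s_t),&t\text{ odd}.\end{cases}
\label{TM}
\end{equation}
The trace is over functions of the spatial links with values in the exterior
algebra. The operator $\cK\ge0$ is of trace class and acts only on the links.
The orthogonal projection $\Pi$ onto gauge invariant states commutes with all
the factors.

Let $k_t$ be multiplication by $h(t,{\bf x})$ for even ${\bf x}$ and by
$h(t,{\bf x})^\dagger$ for odd ${\bf x}$. Define $r_t$ by $s_t=k_t+r_t$ for
even $t$ and $s_t=k_t^\dagger+r_t$ for odd $t$. With $d=(s_+-s_-^\dagger)/2$,
the remainder $r$ equals $d(x)$ on even sites and $-d(x)^\dagger$ on odd sites
of the four-dimensional lattice. Hence
\begin{equation}
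\|r_t\|\le A_0,\qquad\|r_{t+1}+r_t^\dagger\|\le A_1 .
\label{rt}
\end{equation}
For even $t$ we factorize
$n_t=N_-(r_t/2)\,N_-(D_\perp+k_t)\,N_-(r_t/2)$, and for odd $t$
we factorize $n_t=N_+(r_t/2)\,N_-(D_\perp+k_t)^\dagger\,N_+(r_t/2)$. The outer
factors are independent of the links and gauge invariant, so their images under
$\Gamma$ commute with $\cK$ and $\Pi$. We combine those of adjacent slices into
\[
v_t=N_\pm(r_{t+1}/2)\,N_\mp(r_t/2),
\]
with the upper signs for even $t$. By (\ref{rt}), $v_t-1$ is an anti-Hermitian
matrix of norm at most $A_0$, up to an error of norm at most $A_0^2+A_1$.
Therefore $\|v_t\|\le1+2(A_0^2+A_1)$, and
\[
\prod_t\|\Gamma(v_t)\|\le e^{CL^4(A_0^2+A_1)} .
\]

Put $X_t=\Pi\,\cK^{1/2}\,\Gamma(N_-(D_\perp+k_t))\,\cK^{1/2}$. Then (\ref{TM})
is the trace of a product in which the $\Gamma(v_t)$ alternate with $X_t$ for
even $t$ and $X_t^\dagger$ for odd $t$. H\"older's inequality for traces gives
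\[
|Z[s_+,s_-]|\le e^{CL^4(A_0^2+A_1)}
\prod_t\left(\Tr(X_t^\dagger X_t)^{L/2}\right)^{1/L}.
\]
By (\ref{TM}), $\Tr(X_t^\dagger X_t)^{L/2}=Z[h(t,\cdot),h(t,\cdot)^\dagger]$.
This is the partition function for a physical source that does not depend on
time.

We now repeat the argument in the other three directions. This is allowed
because a permutation of the axes changes the staggered phases only by a site
dependent sign of the quark field. For physical sources $r=0$, so no further
error arises. After the last step all sources are constant, and we obtain
(\ref{U}).
\end{proof}

\section{Sea Quark Mass Dependence of the Ensemble}

In this section we assume only (A). By the Cauchy--Schwarz inequality it
implies
\begin{equation}
\frac{Z(\mu_1,\mu_2)}{Z(\mu_s,\mu_s)}\le L^Ce^{\Sigma L^2(\mu_1+\mu_2-2\mu_s)}
\label{A2}
\end{equation}
on compact sets of positive masses.

For a function $X$ of the gauge field we write $X\prec L^\sigma$ if
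$\|X\|_n=O(L^{\sigma+\delta})$ for all $n<\infty$ and $\delta>0$. If $X$
depends on masses, the bound is meant to be uniform on compact subsets of
$\mathbb H$. Such bounds can be added and multiplied. If $X$ is real and
$\langle e^X\rangle\le L^C$, then its positive part satisfies $X_+\prec1$.

The central object is the function
\begin{equation}
Y(z)=\log\frac{\det(\cD+z)}{\det(\cD+\mu_s)}-\Sigma L^2(z-\mu_s).
\end{equation}
It is holomorphic in $\mathbb H$ for every gauge field, and $Y(\mu_s)=0$.

\begin{lemma}
We have $Y(z)\prec1$, $\tr S(z)-\Sigma L^2\prec1$ and $T(z;f)\prec1$.
\end{lemma}

\begin{proof}
Apply Proposition 1 to $s_\pm=L^{-2}\diag(z,\bar z,\mu_s,\dots,\mu_s)$. Here
$A_0=O(L^{-2})$ and $A_1=0$, so the exponential factor in (\ref{U}) is bounded.
The first two determinants are complex conjugates, and the first two entries of
$h$ are $L^{-2}\re z$. Together with (\ref{A2}) this gives
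\begin{equation}
\langle e^{2\re Y(z)}\rangle\le L^C
\label{expY}
\end{equation}
on compact subsets of $\mathbb H$.

Map $\mathbb H$ to the unit disk by $\zeta=(z-\mu_s)/(z+\mu_s)$, and let $M_r$
be the mean of $(\re Y)_+$ over the circle $|\zeta|=r<1$. The mean of $\re Y$
vanishes, so the mean of $|\re Y|$ is $2M_r$. The coefficient of $\zeta^n$ in
$Y$ is therefore at most $4M_rr^{-n}$ in modulus. Summing the series, and
applying Jensen's inequality to (\ref{expY}), we get
\begin{equation}
|Y(z)|\le\frac{4|\zeta|}{r-|\zeta|}\,M_r\quad(|\zeta|<r),\qquad
\langle e^{2M_r}\rangle\le L^{C_r}.
\label{BCbound}
\end{equation}
The first bound is a form of the Borel--Carath\'eodory inequality. It follows
that $Y\prec1$, and Cauchy's formula gives $Y'(z)=\tr S(z)-\Sigma L^2\prec1$.
In particular the Hilbert--Schmidt norm of the propagator satisfies
\begin{equation}
\|S(z)\|_\HS^2=\frac{\re\tr S(z)}{\re z}\prec L^2 .
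\label{HS}
\end{equation}

For the bound on $T$ we may take $f$ real. Let $|\xi|=1/L$ and
\[
s_\pm=L^{-2}\diag(z\pm\xi f,\ \bar z\pm\bar\xi f,\ \mu_s,\dots,\mu_s).
\]
Now $A_1=O(L^{-4})$, so the exponential factor is still bounded. The first two
determinants are again complex conjugates. The first two singular values of
$L^2h$ are $|\re z+if\im\xi|=\re z+O(L^{-2})$. Thus
\[
\Big\langle\exp\big(2\re Y(z)+2\log|\det(1+\xi S(z)\gamma f)|\big)\Big\rangle
\le L^C .
\]
The logarithm equals $\re(\xi\tr[S(z)\gamma f])+O(L^{-2}\|S(z)\|_\HS^2)$, and
hence $(\re\,\xi\tr[S(z)\gamma f])_+\prec1$. The four choices
$L\xi=\pm1,\pm i$ give $T(z;f)\prec1$.
\end{proof}

By (\ref{HS}), a quark loop with $n\ge2$ bounded vertices $O_1,\dots,O_n$ obeys
\begin{equation}
\tr[S(z_1)O_1\cdots S(z_n)O_n]\prec L^2 .
\label{loopbound}
\end{equation}
In particular $P\prec1$, and each coefficient of the terms omitted in
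(\ref{loops}) is $\prec L^{-1}$.

The next lemma compares different ensembles. It is important that the exponent
$\delta$ can be made small however large the constant in (A) may be.

\begin{lemma}
For every $\delta>0$ there is an interval $I_\delta$ around $\mu_s$,
independent of $L$, such that
\[
\langle|X|\rangle_\mu\le L^\delta\,\langle|X|^2\rangle_{\mu'}^{1/2}
\]
for all $\mu,\mu'\in I_\delta^2$ and all functions $X$ of the gauge field.
\end{lemma}

\begin{proof}
The density of the ensemble $\mu$ with respect to the ensemble $(\mu_s,\mu_s)$
is
\[
R_\mu=e^{Y(\mu_1)+Y(\mu_2)}\big/\langle e^{Y(\mu_1)+Y(\mu_2)}\rangle .
\]
Let $M=M_{1/2}$ and $0<\theta<2/3$. By (\ref{BCbound}),
$|Y(\mu_1)+Y(\mu_2)|\le\theta M$ if the interval is short enough. Since
$\langle e^{-\theta M}\rangle\ge1/\langle e^{\theta M}\rangle$, both $R_\mu$
and $1/R_\mu$ are at most $e^{\theta M}\langle e^{\theta M}\rangle$. By
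Jensen's inequality,
\[
\langle R_\mu^2/R_{\mu'}\rangle
\le\langle e^{3\theta M}\rangle\langle e^{\theta M}\rangle^3
\le\langle e^{2M}\rangle^{3\theta}\le L^{3\theta C_{1/2}} .
\]
Choose $3\theta C_{1/2}\le2\delta$ and use
$\langle|X|\rangle_\mu\le\langle R_\mu^2/R_{\mu'}\rangle^{1/2}
\langle|X|^2\rangle_{\mu'}^{1/2}$.
\end{proof}

The last lemma leads from a short interval of real masses to all complex
masses.

\begin{lemma}
Let $X$ be a function of the gauge field that depends holomorphically on one or
two masses in $\mathbb H$, with $X\prec1$. Suppose that
$\langle|X|\rangle=O(L^{-c})$ for some $c>0$, uniformly for masses in a real
interval $I$ of positive length. Then for each compact $K\subset\mathbb H$
there is a $c'>0$, depending only on $c,I,K$, such that $\|X\|_2=O(L^{-c'})$
uniformly for masses in $K$.
\end{lemma}

\begin{proof}
We may take $I$ compact. On $I$ we have
$\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}=O(L^{-c/4})$. The function
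$\log\|X\|_2=\sup_{\|V\|_2=1}\log|\langle VX\rangle|$ is subharmonic in each
mass. Take an open disk that contains $K\cup I$ and whose closure lies in
$\mathbb H$. On this disk $\|X\|_2=O(L^\delta)$ for every $\delta>0$. The
harmonic measure of $I$ in the disk slit along $I$ is at least some $\omega>0$
on $K$. The two-constants theorem \cite{Ransford} gives
$\|X\|_2=O(L^{\delta-\omega c/4})$ on $K$, and we choose $\delta=\omega c/8$.
For two masses we first apply this to the first mass, with the second in $I$,
and then to the second mass, with the first in $K$.
\end{proof}

\section{From ChPT to pqChPT}

We now prove Theorem 1. Let $a\in(0,1]$ be an admissible exponent in (B). All
real masses below are taken in the neighborhood where (B) holds.

\medskip\noindent
{\it The connected propagator.} In the unquenched theory with masses $\mu$ take
$j_{12}=vf$ and $j_{21}=v'\bar f$, with all other sources zero. The determinant
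in (\ref{WL}) is then $\det(1+vv'\mathcal M)$, where
\[
\mathcal M=\frac{\kappa^2}{L^2}\,S(\mu_1)\gamma fS(\mu_2)\gamma\bar f .
\]
This is a product of two Hermitian matrices, so
$P=\tr\mathcal M=P(\mu_1,\mu_2;f,\bar f)$ is real. On the other side
$\cW_{\rm free}=e^{vv'g}$ with $g=\sum_pG(p;\mu_1,\mu_2)|\hat f(p)|^2$. The
coefficients of $vv'$ and $(vv')^2$ in (B) give
\[
\langle P\rangle_\mu=g+O(L^{-a}),\qquad
\langle P^2-\tr\mathcal M^2\rangle_\mu=g^2+O(L^{-a}).
\]
By (\ref{loopbound}), $\tr\mathcal M^2\prec L^{-2}$. For $\mu\in I_{a/4}^2$,
Lemma 2 then shows that $\langle|\tr\mathcal M^2|\rangle_\mu=O(L^{-1})$.
Consequently
\begin{equation}
\langle(P-g)^2\rangle_\mu=O(L^{-a}).
\end{equation}
So the physical pion propagator is self-averaging in its own ensemble. We apply
Lemma 2 in the opposite direction and find
\[
\langle|P-g|\rangle=O(L^{-a/4}),\qquad\mu_1,\mu_2\in I_{a/4}.
\]
In this average $\mu_1$ and $\mu_2$ are valence masses. The difference $P-g$ is
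holomorphic in both of them, and $P-g\prec1$. Lemma 3 gives (\ref{conn}) for
$f'=\bar f$, with an exponent that does not depend on $f$. The general case
follows by polarization.

\medskip\noindent
{\it The disconnected loop.} Fix $p$, and let $f$ be the real or the imaginary
part of $e_p$. Define
\[
\Delta(z)=\frac{T(z;f)}{G(p;z,z)}-\frac{T(\mu_s;f)}{G(p;\mu_s,\mu_s)} .
\]
This function is holomorphic in $z$ and real for real $z$, and $\Delta\prec1$
by Lemma 1. In the unquenched theory with masses $\mu=(\mu_1,\mu_2)$, where
$\mu_2=\mu_s$, take
\[
j_{11}=\frac{vf}{G_{11}(p)},\qquad j_{22}=-\frac{vf}{G_{22}(p)},
\]
with all other sources zero. For this choice $u$ in (\ref{ub}) vanishes
identically, so the singlet drops out of (\ref{Wfree}). By (\ref{loops}), the
coefficient of $v^2$ in (B) reads
\begin{equation}
\langle\Delta(\mu_1)^2\rangle_\mu=\sum_{k=1}^2\frac{1}{G_{kk}(p)^2}
\Big\langle P(\mu_k,\mu_k;f,f)-G_{kk}(p)\int f^2\Big\rangle_\mu+O(L^{-a}).
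\label{hairpin}
\end{equation}
By (\ref{conn}), the quantities averaged on the right have
$\|\cdot\|_2=O(L^{-c_1})$ for $\mu_1$ near $\mu_s$, with some $c_1\in(0,a]$.
For $\mu_1\in I_{c_1/4}$, Lemma 2 bounds the right side of (\ref{hairpin}) by
$O(L^{-3c_1/4})$. A second use of Lemma 2 gives
\[
\langle|\Delta(\mu_1)|\rangle=O(L^{c_1/4-3c_1/8})=O(L^{-c_1/8}).
\]
Lemma 3 now yields $\|\Delta(z)\|_2=O(L^{-c})$ on $K$, which proves
(\ref{disc}).

\medskip\noindent
{\it All correlation functions.} Each coefficient of the superdeterminant in
(\ref{WL}) is a polynomial in the loops that appear in (\ref{loops}). All these
loops are $\prec1$, and those with three or more vertices are $\prec L^{-1}$.
By H\"older's inequality we may drop the latter and replace the others
according to (\ref{conn}) and (\ref{disc}), with $K$ enlarged to contain
$\mu_s$. The error in each coefficient is $O(L^{-c/2})$, where we take
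$c\le1$. Hence
\begin{equation}
\cW_L[j]\simeq\exp\Big(\frac12\sum_p\sum_{i,k}\epsilon_iG_{ik}(p)
\hat j_{ik}(p)\hat j_{ki}(-p)\Big)\,
\Big\langle\exp\,i\sum_pq(p)u(p)\Big\rangle .
\label{factor}
\end{equation}
It remains to find the moments of $q$. Keep only the source $j_{11}$ of one sea
quark. Then $u(p)=G_{11}(p)\hat j_{11}(p)$ is arbitrary, and $\cW_L$ is a
generating function of the unquenched theory. Comparison of (\ref{factor}) with
(B) shows that
\[
\Big\langle\exp\,i\sum_pq(p)u(p)\Big\rangle\simeq
\exp\Big(-\frac12\sum_pb(p)u(p)u(-p)\Big)
\]
as power series in $u$. Inserting this into (\ref{factor}) for general $j$
gives (\ref{main}). \hfill$\Box$

\medskip
Notice that (\ref{conn}) and (\ref{disc}) required (B) only for two- and
four-point functions. The same is true of Theorem 2.

\section{Dirac Eigenfunctions at the Thouless Energy}

The pion propagator pairs resolvents on opposite sides of the spectrum. To
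recover the eigenfunction overlaps we also need resolvents on the same side,
\[
Q(z,z')=\frac1{L^2}\tr[S(z)e_pS(z')e_{-p}].
\]
This is the correlator of the nonsinglet scalar densities.

\begin{lemma}
Assume (A). For every $p$ and all $z,z'\in\mathbb H$ we have
$\|Q(z,z')\|_2\to0$.
\end{lemma}

\begin{proof}
Let $\mu_1,\mu_2$ lie in a compact interval of positive masses, let
$\xi=L^{-1/3}$, and let $\sigma=\pm1$. We apply Proposition 1 with
\[
s_+=s_-=\frac1{L^2}\begin{pmatrix}\mu_1&\xi e_p\\
\sigma\xi e_{-p}&\mu_2\end{pmatrix}
\]
for the first two flavors, and with mass $\mu_s/L^2$ for the others. For both
signs the corresponding block of $L^2h(x)$ is positive, with trace
$\mu_1+\mu_2$. Since $A_1=O(\xi L^{-3})$, (\ref{U}) and (\ref{A2}) give
\[
\Big|\Big\langle e^{Y(\mu_1)+Y(\mu_2)}
\det\big(1-\sigma\xi^2S(\mu_1)e_pS(\mu_2)e_{-p}\big)\Big\rangle\Big|
\le L^Ce^{C\xi L}.
\]
The matrix $S(\mu_1)e_pS(\mu_2)e_{-p}$ is bounded, and it is the product of the
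Hermitian matrices $S(\mu_1)\gamma$ and $e_p\gamma S(\mu_2)e_{-p}$. So $Q$ is
real and, for large $L$, the determinant is positive. Its logarithm is
$-\sigma\xi^2L^2Q+O(\xi^4\|S(\mu_1)\|_\HS^2)$. Using both signs, Lemma 1 and
(\ref{HS}), we get
\[
\xi^2L^2\,Q(\mu_1,\mu_2)\prec\xi L+\xi^4L^2,
\]
that is, $Q(\mu_1,\mu_2)\prec L^{-2/3}$. For complex masses $Q\prec1$ by
(\ref{loopbound}), so Lemma 3 applies.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $c_p(\omega)=E_p/\pi(\omega^2+E_p^2)$. We also allow $p=0$, in which case
$c_0$ is the delta function. Consider the bilinear forms
\[
B_L(\phi,\phi')=\frac1{L^2}\tr[\phi(H)e_p\phi'(H)e_{-p}],\qquad
B(\phi,\phi')=\frac\Sigma\pi\int\phi\;(c_p*\phi')\,d\lambda .
\]
We claim that $B_L\to B$ in probability for continuous functions of compact
support.

First take $\phi=1/(z+i\lambda)$. If $\phi'=1/(z'-i\lambda)$, then
$\phi'(H)=\gamma S(z')\gamma$, and (\ref{conn}) gives
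\[
B_L=\kappa^{-2}P(z,z';e_p,e_{-p})\to\frac{2\Sigma}{z+z'+E_p}.
\]
This equals $B$, because $c_p*\phi'=1/(z'+E_p-i\lambda)$. If
$\phi'=1/(z'+i\lambda)$, then $B_L=Q(z,z')\to0=B$. Conjugation with $\gamma$
changes $H$ into $-H$, which gives the two remaining combinations of signs. So
$B_L\to B$ on the span $\mathcal R$ of the functions $1/(z\pm i\lambda)$,
$z\in\mathbb H$.

Let $\|\phi\|_*=\sup_\lambda|(1+i\lambda)\phi(\lambda)|$. By the
Cauchy--Schwarz inequality,
\[
|B_L(\phi,\phi')|\le\frac{\tr S(1)}{L^2}\,\|\phi\|_*\|\phi'\|_*,\qquad
|B(\phi,\phi')|\le\Sigma\,\|\phi\|_*\|\phi'\|_*,
\]
and $L^{-2}\tr S(1)\to\Sigma$ by Lemma 1. The space $\mathcal R$ is uniformly
dense in the continuous functions that vanish at infinity, since a measure that
annihilates $\mathcal R$ has zero Poisson integral. We can thus approximate
$(1+i\lambda)\phi$ uniformly by elements of $\mathcal R$ without a pole at
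$\lambda=i$. After division by $1+i\lambda$ and a partial fraction
decomposition, this approximates $\phi$ in the norm $\|\cdot\|_*$ by elements
of $\mathcal R$. The claim follows. For $p\ne0$ it is statement (i). For $p=0$
it gives
\begin{equation}
\frac1{L^2}\sum_k\phi(\lambda_k)\to\frac\Sigma\pi\int\phi\,d\lambda .
\label{flat}
\end{equation}

For (ii), cover $[-E,E]$ by $O(1/\delta)$ intervals of length $\delta$. Let
$0\le\phi_n\le1$ be continuous, equal to one on the $n$th interval, and
supported in an interval of length $3\delta$. Then
\[
\frac1{L^2}\sum_{|\lambda_k|\le E}|(\psi_k,e_p\psi_k)|^2
\le\sum_nB_L(\phi_n,\phi_n).
\]
Since $c_p$ is bounded, the limit of the right side is $O(\delta)$. By
(\ref{flat}) the number of modes in the sum is asymptotic to
$2E\Sigma L^2/\pi$. Letting $\delta\to0$ proves (ii).

The mean in (iii) is
$B_L\big(e^{it\lambda}\phi(\lambda/E),e^{-it\lambda}\phi(\lambda/E)\big)$
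divided by $L^{-2}\tr\phi(H/E)^2$. By (i) and (\ref{flat}) its limit for
$L\to\infty$ is
\[
\int d\omega\,c_p(\omega)\,e^{it\omega}\,
\frac{\int\phi(y)\phi(y-\omega/E)\,dy}{\int\phi(y)^2\,dy}.
\]
For $E\to\infty$ this tends to $e^{-tE_p}$ by dominated convergence.
\end{proof}

\section{Conclusions}

For staggered lattice QCD with at least two flavors and masses of order
$1/L^2$, the free field limit of pqChPT is a consequence of the predictions (A)
and (B) of ordinary ChPT. The valence pions have the decay constant of the
physical pions, their masses obey the Gell-Mann--Oakes--Renner relation, and
the double pole is fixed by the physical singlet propagator. Because this holds
for complex valence masses, the same assumptions make $F^2/\Sigma$ the
diffusion constant of the quarks. The scale $F^2/\Sigma L^2$ is then a Thouless
energy in the original sense of an inverse diffusion time. The proof needs no
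Hilbert space for the ghosts, since the positivity of the sea sector suffices.

Several questions remain open. We have not derived the interaction vertices or
the one-loop terms of pqChPT, such as the slope and the logarithmic divergence
of the spectral density computed in \cite{OTV}. Our exponents deteriorate when
a valence mass approaches the imaginary axis, so the results do not resolve
individual eigenvalues. Finally, Proposition 1 has been proved only for
unrooted staggered fermions at fixed lattice spacing. Apart from this
proposition, the proofs use only that the gauge field weight is positive and
that $D$ is anti-Hermitian and anticommutes with an on-site chirality. An
extension to fermions with an axial anomaly would require the analogous bound
for complex masses.

\section*{Appendix A. The Transfer Matrix}

In this appendix we derive (\ref{TM}). It is a version of the staggered
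transfer matrix of \cite{STW}, obtained from the reduction formula for the
determinant \cite{Gibbs}.

Choose a gauge in which all time-like links are equal to one, except for the
links $\Omega({\bf x})$ from $t=L-1$ to $t=0$. Then
\[
((D+s)\psi)_t=\psi_{t+1}-\psi_{t-1}+B_t\psi_t,\qquad
B_t=(-1)^tD_\perp(U^t)+s_t,
\]
where $U^t$ denotes the spatial links of the slice $t$. The boundary condition
is $(\psi_L,\psi_{L-1})=-\hat\Omega(\psi_0,\psi_{-1})$, with
$\hat\Omega=\Omega\oplus\Omega$. Consider the first order system
\[
\Psi_{t+1}-\cT_t\Psi_t,\qquad
\cT_t=\begin{pmatrix}-B_t&1\\1&0\end{pmatrix},\qquad
\Psi_L=-\hat\Omega\Psi_0 .
\]
We compute its determinant in two ways, using $\det\Omega=1$. Eliminating the
lower components of the $\Psi_t$ gives $\pm\det(D+s)$. Eliminating
$\Psi_1,\dots,\Psi_{L-1}$ gives
$\pm\det(1+\hat\Omega^{-1}\cT_{L-1}\cdots\cT_0)$. The relative sign does not
depend on $B_t$ or $\Omega$. It is positive, as one sees for $B_t=0$ and
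$\Omega=1$, where both determinants are positive.

Conjugation with $\diag(1,-1)$ changes $\cT_t(B_t)$ into $-\cT_t(-B_t)$. Since
$L$ is even, we may therefore reverse the sign of all $B_t$. Moreover,
\[
\begin{pmatrix}B'&1\\1&0\end{pmatrix}\begin{pmatrix}B&1\\1&0\end{pmatrix}
=N_+(B')N_-(B).
\]
With $-D_\perp=D_\perp^\dagger$ and $\det(1+M)=\tr\Gamma(M)$ we obtain
\begin{equation}
\det(D+s)=\tr\big[\Gamma(\hat\Omega^{-1})\,\Gamma(n_{L-1})\cdots\Gamma(n_0)\big],
\end{equation}
where $n_t$ is evaluated on the links $U^t$.

In the same gauge,
\[
e^{-S_W}=\cK({}^\Omega U^0,U^{L-1})\prod_{t=0}^{L-2}\cK(U^{t+1},U^t),
\]
where ${}^\Omega U$ is the gauge transform of $U$. For $\beta\ge0$ the
continuous kernel $\cK$ defines a nonnegative trace class operator that
commutes with gauge transformations \cite{Luscher,OS}. Define the unitary
operators
\[
(\mathcal G_\Omega\Phi)(U)=\Gamma(\hat\Omega^{-1})\,\Phi({}^\Omega U).
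\]
They commute with $\cK$. They also commute with $\Gamma(n_t)$, because
$D_\perp({}^\Omega U)=\Omega D_\perp(U)\Omega^\dagger$. The integral over the
spatial links gives
$\Tr[\mathcal G_\Omega\,\cK\,\Gamma(n_{L-1})\cdots\cK\,\Gamma(n_0)]$. The
integral over $\Omega$ replaces $\mathcal G_\Omega$ by the projection $\Pi$,
and this is (\ref{TM}).

\end{document}
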